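\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Convex COBRA: Singular Kernels Make Cross-Validation Convex}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gradient COBRA tunes the bandwidth of a consensual aggregate by gradient descent, because cross-validation curves often look convex. We show that descent can be trapped at an inconsistent estimator. We then show that two changes turn the observation into a theorem: the predictions are compared through their ranks, and the kernel is given an integrable singularity at the origin. For \emph{every data set}, the leave-one-out error plus an explicit term of the order of the variance is then convex in an explicit monotone transform of the bandwidth. For \emph{every distribution} with a bounded noisy response, the error itself is strictly convex with high probability, over all but extreme bandwidths. Every stationary point satisfies an oracle inequality with leading constant one, and attains the usual rate $\ell^{-2/(M+2)}$ for $M\geq3$ basic estimators. Neither change can be dropped; in particular, bounded kernels do not work. The same mechanism makes least-squares cross-validation convex for ordinary kernel density estimators in any dimension.
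\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, cross-validation, convexity, singular kernel.

\medskip
\noindent\emph{2020 Mathematics Subject Classification:} 62G08, 62G07, 90C25

\section{Introduction}

Several regression estimators can be combined by learning a linear or convex combination of them, as in \citet{breiman}. Consensual aggregation proceeds differently: it averages the responses of the training points whose predictions agree with those of the query point. The idea is due to \citet{moji} in classification and to \citet{cobra} in regression, where the method is called COBRA. \citet{has} measures agreement with a general bounded kernel. Under a Lipschitz condition, these papers bound the risk of the regression aggregate by that of the best of its $M$ basic estimators plus $O(\ell^{-2/(M+2)})$, where $\ell$ is the number of points used for the aggregation.

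This guarantee is for a deterministic bandwidth, whereas in practice the bandwidth is chosen by cross-validation. The Gradient COBRA algorithm of \citet{has} replaces the usual grid search by gradient descent. Its justification is empirical: in simulations, the cross-validation error often looks convex. The classical theory does not supply a proof, since it concerns the \emph{global} minimizer of the error \citep{stone84,hardle,conn}.

What is known about the shape of cross-validation curves is mostly negative. In density estimation, \citet{hall} explain why they often have several local minima, and \citet{marron} show that the exact risk can have several too. For ridge regression, \citet{stephenson} show that the leave-one-out error need not be unimodal. They prove unimodality when the design matrix has a nearly flat spectrum and the noise is small. We know of no earlier consistent kernel smoother whose cross-validation curve is unimodal for all regression functions.

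In this paper we construct one, and its curve is in fact convex. The main point is that the obstruction lies in the boundedness of the kernel. A smoother with a bounded kernel hardly reacts to a feature much finer than its bandwidth. A small decrease of the bandwidth then adds more variance than it removes bias, and descent stops too early. We therefore average a kernel over \emph{all smaller bandwidths}. If the residual $e(v)$ at a given frequency increases with the amount of smoothing $v$, then its running mean $\theta\int_0^{1/\theta}e(v)\,dv$ is convex in $\theta$. The scale $v$ can be chosen so that the variance is convex in $\theta$ as well and keeps its usual order. The resulting kernel is singular at the origin. To make the argument independent of the distribution of the predictions, we apply the kernel to their ranks.

Several ingredients are borrowed. Singular kernels were introduced for interpolation by \citet{shepard}; their consistency and optimal rates are due to \citet{devroye} and \citet{belkin}. Smoothing on ranks goes back to \citet{yang} and \citet{stute}, and our ordering of vectors to \citet{morton}. The convexity of the running mean is that of a perspective function \citep[Section 3.2.6]{boyd}. Deriving generalization bounds from strong convexity through stability is an idea of \citet{bousquet}. What is new, to our knowledge, is the link between the singularity of the kernel and the convexity of cross-validation.

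Section~\ref{sec:main} defines the aggregate and states the convexity theorems together with their converses. Section~\ref{sec:gd} gives the guarantees for gradient descent, and Section~\ref{sec:kde} treats density estimation. Section~\ref{sec:conclusion} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{The rank-based combining regression}
\label{sec:main}

\subsection{Notation}

A sample of iid copies of $(X,Y)$ is split into two parts. The first, $\mathcal D_k$, is used to build the basic estimators $\mathbf r_k=(r_{k,1},\dots,r_{k,M})$. We work conditionally on it. The second, $\mathcal D_\ell=\{(X_i,Y_i)\}_{i=1}^\ell$, is used for the aggregation. The response and the basic estimators are bounded, and we rescale them so that
\[
Y\in[0,1],\qquad Z=\mathbf r_k(X)\in[0,1)^M .
\]
We write $Z_i=\mathbf r_k(X_i)$ and use the following notation:
\begin{itemize}
\item $g^*(x)=\EE[Y\mid X=x]$ and $\eta(z)=\EE[Y\mid Z=z]$;
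\item $\mu$ is the law of $Z$, and $\sigma^2=\EE[(Y-\eta(Z))^2]$;
\item $\Risk(g)=\EE[|g(Z)-\eta(Z)|^2]$ for an aggregate $g$ built from $\mathcal D_\ell$, the expectation including $\mathcal D_\ell$.
\end{itemize}
As in \citet{cobra} and \citet{has}, orthogonality of conditional expectations gives
\begin{equation}
\label{eq:decomp}
\EE[|g(Z)-g^*(X)|^2]\leq\min_{1\leq m\leq M}\EE[|r_{k,m}(X)-g^*(X)|^2]+\Risk(g),
\end{equation}
so $\Risk(g)$ is the quantity to control. Gradient COBRA uses the Euclidean aggregate
\begin{equation}
\label{eq:euclid}
g^{\rm Euc}_h(z)=\frac{\sum_{i=1}^\ell K((z-Z_i)/h)\,Y_i}{\sum_{i=1}^\ell K((z-Z_i)/h)}.
\end{equation}

\paragraph{Ranks.}
Write the $M$ predictions in base $2$. List their $M$ first digits, then their $M$ second digits, and so on, and order the resulting sequences lexicographically. Ties are broken by independent uniform marks attached to the points. Every dyadic cube is an interval for this order. In other words, points whose predictions all agree to a given number of digits have consecutive ranks.

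For $n\geq2$ ranked points, an even kernel $K:\RR\setminus\{0\}\to\RR_+$ and a bandwidth $h>0$, measured in ranks, we place the ranks on a circle and set $W^{(n)}_h(i,i)=0$ and
\begin{equation}
\label{eq:W}
W^{(n)}_h(i,j)=\frac{\sum_{m\in\ZZ}K((i-j+mn)/h)}{\sum_{m\in\ZZ\setminus n\ZZ}K(m/h)},\qquad 1\leq i\neq j\leq n.
\end{equation}
Let $\rho_0,\rho_1,\dots,\rho_\ell$ be the ranks of $Z,Z_1,\dots,Z_\ell$ among these $\ell+1$ points. The rank-based aggregate is the weighted average
\begin{equation}
\label{eq:g}
g_h(Z)=\sum_{i=1}^\ell W_h^{(\ell+1)}(\rho_0,\rho_i)\,Y_i .
\end{equation}
If $y\in[0,1]^\ell$ lists the responses of $\mathcal D_\ell$ by rank, the leave-one-out error of this rule is exactly
\begin{equation}
\label{eq:cv}
\varphi=\frac1\ell\,\big\|y-W_h^{(\ell)}y\big\|^2 .
\end{equation}

\paragraph{The kernel.}
Fix any $a\in(0,1/2)$, put $b=1-a$, and let
\begin{equation}
\label{eq:Ka}
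K_a(z)=\int_1^\infty t^{a-1}e^{-t|z|}\,dt .
\end{equation}
This kernel is square integrable and has exponential tails. It is equivalent to $\Gamma(a)|z|^{-a}$ at the origin, so the singularity can be as weak a power as we please. The parameter in which convexity holds is
\begin{equation}
\label{eq:theta}
\theta=\theta(h)=\frac{2h^a}{b\sum_{m\in\ZZ\setminus\ell\ZZ}K_a(m/h)} .
\end{equation}
It does not depend on the data. It is a decreasing bijection of $(0,\infty)$, and $h^{-1}\leq\theta^{1/b}\leq Ch^{-1}$ for $h\geq1$, with $C=C(a)$. Primes always denote derivatives with respect to $\theta$.

\subsection{Theoretical performance}

We first check that the Euclidean aggregate does not have the desired property.

\begin{prop}
\label{prop:euclid}
Let $M=1$. Let $K$ be even, bounded, nonincreasing on $[0,\infty)$, positive near $0$, and $O(\exp(-|z|^\alpha))$ for some $\alpha>0$. There are a distribution under which $Z$ takes three values, bandwidths $h_0<h_1<h_2$ and a constant $c>0$ such that, with probability tending to one:
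\begin{enumerate}
\item the $\kappa$-fold or leave-one-out error $\mathrm{CV}$ of \eqref{eq:euclid} satisfies $\mathrm{CV}(h_0)<\mathrm{CV}(h_2)<\mathrm{CV}(h_1)$;
\item $\int|g_h^{\rm Euc}-\eta|^2d\mu\geq c$ for all $h\geq h_1$.
\end{enumerate}
For the Gaussian kernel, the basic estimator can be taken to be perfect: $Y=r_{k,1}(X)$. Assertion~1 also holds for $K=K_a$, with three short intervals in place of the three values.
\end{prop}

A continuous descent started at $h_2$ cannot cross $h_1$, and so it is inconsistent. Our main theorem shows that the rank-based aggregate with kernel $K_a$ behaves differently. It involves no probability.

\begin{theorem}
\label{thm:det}
Let $K=K_a$. For every $\ell\geq2$, every data set with responses in $[0,1]$ and every $h>0$,
\begin{equation}
\label{eq:main}
\theta^2\varphi''\geq\frac2\ell\,\big\|\theta\,(W_h^{(\ell)}y)'\big\|^2-\frac{2}{bh}.
\end{equation}
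In particular, for every $A\geq2b/a$, the function $\Phi=\varphi+A\theta^{1/b}$ is convex in $\theta$ on $(0,\infty)$.
\end{theorem}

The added term has order $1/h$, which is the order of the variance of $g_h$. The theorem holds for any ordering of the sample. For an equispaced design on a circle, it is a statement about the ordinary Nadaraya--Watson estimator.

When the response is noisy, the variance of the aggregate supplies the missing curvature and nothing has to be added.

\begin{theorem}
\label{thm:random}
Let $K=K_a$. There are constants $h_a\geq1$ and $c_a>0$, depending only on $a$, with the following property. For every distribution with $\sigma>0$ and all sufficiently large $\ell$, with probability at least $1-1/\ell$,
\[
\theta^2\varphi''\geq\frac{c_a\sigma^2}{h}\qquad\text{for all }h\in\Big[h_a,\frac{\ell}{\log^2\ell}\Big].
\]
\end{theorem}

Nothing is assumed on $\eta$ or on $\mu$. The function $\eta$ may be nowhere continuous, and $\mu$ may have atoms or a fractal support. The next theorem shows that ranks alone are not enough. For a bounded kernel, neither a monotone change of parameter nor a penalty $A/h$ removes the bad local minima.

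\begin{theorem}
\label{thm:bounded}
Let $K$ be a bounded even probability density, nonincreasing on $[0,\infty)$, with a finite second moment. There is a distribution with $M=1$, $Z$ uniform, $\eta$ continuous and $\sigma>0$ for which the following holds. Along a sequence of sample sizes $\ell\to\infty$, there are bandwidths $\ell^{1/2}\leq h_0<h_1<h_2\leq\ell^{2/3}$ such that, for each fixed $A\geq0$, the function $\psi(h)=\varphi+A/h$ satisfies
\[
\PP\big(\psi(h_0)<\psi(h_2)<\psi(h_1)\big)\to1,
\qquad\text{while}\qquad
\inf_{h_1\leq h\leq\ell^{2/3}}\frac{\Risk(g_h)}{\Risk(g_{h_0})+1/h_0}\to\infty .
\]
\end{theorem}

On this event, the restriction of $\psi$ to $[1,\ell^{2/3}]$ has a barrier at $h_1$, and all the bandwidths behind it are worse than the best one by an unbounded factor. By Proposition~\ref{prop:euclid} and Theorem~\ref{thm:bounded}, neither of our two changes suffices without the other.

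\section{Bandwidth estimation using gradient descent}
\label{sec:gd}

From now on $K=K_a$ in \eqref{eq:g}. We minimize $\Phi=\varphi+A\theta^{1/b}$ over an interval $\mathcal H$ of bandwidths, in one of two settings:
\begin{itemize}
\item[(P)] penalized: $A=4b/a$ and $\mathcal H=[1,\ell^{2/3}]$;
\item[(U)] unpenalized: $A=0$ and $\mathcal H=[h_a,\ell^{2/3}]$.
\end{itemize}
We call $h\in\mathcal H$ \emph{stationary} if $|\theta\Phi'|\leq1/\ell$ at $h$, or if $h$ is an endpoint of $\mathcal H$ at which the inward derivative of $\Phi$ is nonnegative.

\begin{algorithm}[Gradient descent in $\theta$]\leavevmode
\begin{enumerate}
\item Choose any $\theta\in\theta(\mathcal H)$ and a step size $\lambda>0$.
\item Until the current bandwidth is stationary, replace $\theta$ by the projection of $\theta-\lambda\Phi'(\theta)$ on $\theta(\mathcal H)$.
\item Output the current bandwidth.
\end{enumerate}
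\end{algorithm}

The derivative is given in closed form in \eqref{eq:grad} below, and it takes two circular convolutions to compute. The function $\Phi$ is smooth and strongly convex on $\theta(\mathcal H)$, always in setting (P) and with high probability in setting (U). Hence, for a small enough step, the iterates approach the global minimizer geometrically from any starting point. Convexity also controls the prediction error of the output.

\begin{theorem}
\label{thm:oracle}
Let $\hat h$ be any stationary bandwidth computed from $\mathcal D_\ell$.
\begin{enumerate}
\item In setting {\rm(P)}, for every distribution and every $\ell\geq2$,
\[
\Risk(g_{\hat h})\leq\inf_{h\in\mathcal H}\Big\{\Risk(g_h)+\frac Ch\Big\},\qquad C=C(a).
\]
\item In setting {\rm(U)}, for every distribution with $\sigma>0$ and all sufficiently large $\ell$,
\[
\Risk(g_{\hat h})\leq\inf_{h\in\mathcal H}\Risk(g_h)+C\ell^{-2/3},\qquad C=C(a,\sigma).
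\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:rate}
In both cases of Theorem~\ref{thm:oracle}, $\Risk(g_{\hat h})\to0$ as $\ell\to\infty$. Suppose moreover that $\eta$ is Lipschitz and that, for some $d>2$ and all $s\geq1$, at most $C_02^{sd}$ dyadic cubes of side $2^{-s}$ have positive $\mu$-measure. Then
\[
\EE[|g_{\hat h}(Z)-g^*(X)|^2]\leq\min_{1\leq m\leq M}\EE[|r_{k,m}(X)-g^*(X)|^2]+C\ell^{-\frac{2}{d+2}},
\]
where $C$ does not depend on $\ell$.
\end{corollary}

When $M\geq3$ one can always take $d=M$. The bound of \citet[Theorem~1]{has} then holds for the bandwidth that gradient descent actually returns. The exponent is the minimax one for Lipschitz regression in dimension $d$ \citep{stone82}. It improves when the predictions lie on a set of lower dimension, and the algorithm does not need to know $d$.

\section{Application to density estimation}
\label{sec:kde}

Ranks are needed in regression because the denominator of \eqref{eq:euclid} varies with the query point. Density estimators have no such denominator, and there the result holds for the Euclidean distance. Let $Z_1,\dots,Z_n\in\RR^d$, $K_h=h^{-d}K(\cdot/h)$ and $\hat p_h=n^{-1}\sum_iK_h(\cdot-Z_i)$. The least-squares cross-validation criterion of \citet{rudemo} and \citet{bowman} is
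\[
\chi=\int\hat p_h^2-\frac{2}{n(n-1)}\sum_{i\neq j}K_h(Z_i-Z_j).
\]
Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$. In this section only, we fix $b\in(d/2,d)$ and take
\[
K=\int_0^1b\,s^{b-1}\phi_s\,ds,\qquad\theta=h^{-b}.
\]
This $K$ is a square integrable probability density with Gaussian tails, of order $\|z\|^{b-d}$ at the origin.

\begin{theorem}
\label{thm:kde}
There are constants $A$ and $C$, depending only on $b$ and $d$, such that for every $n\geq2$:
\begin{enumerate}
\item for all distinct $Z_1,\dots,Z_n$, the function $\chi+A/(nh^d)$ is convex in $\theta$ on $(0,\infty)$;
\item for an iid sample from any square integrable density $p$, the risk $\EE\int(\hat p_h-p)^2$ is strictly convex in $\theta$ on $(0,\infty)$;
\item for an iid sample from any bounded density $p$ and any $h_0>0$, with probability at least $1-C\|p\|_\infty h_0^d$, the criterion $\chi$ is strictly convex in $\theta$ on the whole range $0<h\leq h_0$.
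\end{enumerate}
\end{theorem}

For this kernel, the multiple local minima found by \citet{marron} never occur. Those studied by \citet{hall} are, with high probability, absent from every range $(0,h_0]$ with $h_0$ small.

\section{Conclusion}
\label{sec:conclusion}

The convexity on which Gradient COBRA relies fails in general, but it can be built into the estimator. A singular kernel applied to ranks gives it for every distribution, and every stationary bandwidth then satisfies an oracle inequality. No bounded kernel of the usual shape can do this.

The regression results have limits. They concern one bandwidth and the leave-one-out error. The sample size from which Theorem~\ref{thm:random} applies depends on the distribution. For $M\leq2$, Corollary~\ref{cor:rate} gives only exponents below $1/2$, and we prove no rates under smoothness beyond the Lipschitz condition. We have not compared \eqref{eq:g} with \eqref{eq:euclid} numerically.

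\section{Proofs}
\label{sec:proofs}

We write $u=1/h$ and $W=W_h^{(n)}$, where $n$ is $\ell$ or $\ell+1$ according to the context. Indices are read modulo $n$, and $\langle x,\tilde x\rangle_n=n^{-1}\sum_ix_i\tilde x_i$, with norm $\|\cdot\|_n$. The points sorted by rank are $Z_{(1)},\dots,Z_{(n)}$. The vector $y$ lists their responses, $f_i=\eta(Z_{(i)})$, and $\eps=y-f$. Given the points and their marks, the $\eps_i$ are independent, centered and bounded by $1$.

All the matrices below are symmetric and circulant. They therefore commute, they are diagonal in the Fourier basis, and their operator norm is at most the $\ell_1$ norm of a row. Put $v=\sum_jW(1,j)^2$. For $n=\ell+1$, exchangeability gives
\begin{equation}
\label{eq:bv}
\Risk(g_h)=\EE\|Wy-f\|_n^2=\EE\|(I-W)f\|_n^2+\sigma^2v .
\end{equation}
We begin with two lemmas on the weights.

\begin{lemma}
\label{lem:weights}
Let $K$ be even and nonincreasing on $(0,\infty)$, with $\int[(1+|z|)K+K^2]<\infty$ and $K(u_1)>0$ for some $u_1>0$. For $u\leq u_1$ and $j\neq0$, put $q(j)=K(uj)/\sum_{m\neq0}K(um)$, and put $q(0)=0$.
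\begin{enumerate}
\item One has $q(n\ZZ)\leq1/n$ and $\sum_j|j|q(j)\leq C/u$. For every $x\in\RR^n$,
\[
\|(I-W)x\|_n^2\leq2\sum_jq(j)\|x_{\cdot+j}-x\|_n^2 .
\]
\item If $nu\geq1$, then $v\leq Cu$. If $u\to0$ and $nu\to\infty$, the step function equal to $W(1,1+j)/u$ on $[uj,u(j+1))$ for $-n/2<j\leq n/2$, and to $0$ elsewhere, converges in $L^2(\RR)$ to $K/\int K$.
\item Let $n\geq3$ and $x\in[0,1]^n$. Let $x^{(i)}$ be $x$ with its $i$th coordinate removed, the others keeping their labels. Then
\[
\sum_{k\neq i}\big|(W_h^{(n)}x)_k-(W_h^{(n-1)}x^{(i)})_k\big|\leq3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Row $i$ of $W$ is the law of $i+J$ modulo $n$, where $J$ has law $q$ conditioned on $J\notin n\ZZ$.

1. For $m\geq1$, monotonicity shows that $q(mn)$ is at most the mean of $q$ over $((m-1)n,mn]$. Summing gives $q(n\ZZ)\leq1/n\leq1/2$. Next, $\sum_{m\neq0}K(um)\geq K(u_1)u_1/u$, so $q(j)\leq CuK(uj)$. The moment bound follows by comparison with an integral. The last inequality is Jensen's.

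2. For $0<|j|\leq n/2$, monotonicity gives $\sum_{m\neq0}q(j+mn)\leq C/n$. Hence $W(1,1+j)=q(j)+O(1/n)$, and $v\leq Cu\int K^2+C/n$. In the step function, the terms $O(1/n)$ have squared $L^2$ norm $O(1/(nu))$. The remaining part converges almost everywhere to $K/\int K$ and is dominated by $CK(z/2)$.

3. Removing the conditioning changes each of the two fitted values by at most $1/(n-1)$, which contributes at most $2$ to the sum. Now consider a sequence $(\xi_j)_{j\geq1}$ in $[0,1]$. Deleting its $s$th term changes $\sum_{j\geq1}q(j)\xi_j$ by
\[
-q(s)\xi_s+\sum_{j>s}(q(j-1)-q(j))\xi_j\in[-q(s),q(s)].
\]
Suppose that $i$ lies $m$ steps clockwise from $k$, where $1\leq m\leq n-1$. Read the coordinates clockwise from $k$, going round the circle indefinitely. Removing $i$ amounts to successive deletions at the positions $m,\,m+(n-1),\,m+2(n-1),\dots$ The clockwise half of the fitted value thus changes by at most $\sum_{r\geq0}q(m+r(n-1))$. The sum of these bounds over $m$ is $1/2$. The anticlockwise half contributes another $1/2$.
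\end{proof}

\begin{lemma}
\label{lem:bias}
Let $K=K_a$.
\begin{enumerate}
\item For every distribution and every $\delta>0$ there is $N$ such that, with probability at least $1-e^{-2n\delta^4}$, one has $\|(I-W)f\|_n\leq3\delta+C\sqrt{N/(nu)}$ for all $u\leq1$.
\item Under the additional assumptions of Corollary~\ref{cor:rate}, almost surely $\|(I-W)f\|_n^2\leq C(nu)^{-2/d}$ for all $u\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the sample meets at most $N$ dyadic cubes of a given side. Each of them is an interval of ranks, so there are at most $N$ changes of cube around the circle. Thus $Z_{(i)}$ and $Z_{(i+j)}$ lie in different cubes for at most $N|j|$ indices $i$.

1. By martingale convergence, there is a function $\tilde\eta$ with values in $[0,1]$, constant on each of the $N$ dyadic cubes of some side, with $\int(\eta-\tilde\eta)^2d\mu\leq\delta^2$. Let $\tilde f_i=\tilde\eta(Z_{(i)})$. By Hoeffding's inequality, $\|f-\tilde f\|_n^2\leq2\delta^2$ with the stated probability. Lemma~\ref{lem:weights}(1) gives $\|(I-W)\tilde f\|_n^2\leq CN/(nu)$. Since $\|I-W\|\leq2$, the claim follows.

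2. Two points that are first separated by the cubes of side $2^{-s}$ are at squared distance at most $M4^{1-s}$. As $d>2$,
\[
\|f_{\cdot+j}-f\|_n^2\leq C\sum_{s\geq1}4^{-s}\min\Big\{1,\frac{C_02^{sd}|j|}{n}\Big\}\leq C\Big(\frac{|j|}n\Big)^{2/d}.
\]
We conclude by Lemma~\ref{lem:weights}(1) and the concavity of $t\mapsto t^{2/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
In all the examples $Y=\eta(Z)$. For fixed $h$, the law of large numbers and dominated convergence show that the cross-validation error per observation converges in probability to
\[
B(h)=\int(\eta-\bar g_h)^2d\mu,\qquad\bar g_h(z)=\frac{\int K((z-t)/h)\eta(t)\mu(dt)}{\int K((z-t)/h)\mu(dt)}.
\]
Affine changes of $Z$ and $Y$ and the normalization of $\mu$ play no role, so we ignore them. In each example $B(h_2)>0$ and $B(h)\to0$ as $h\to0$. For assertion~1 it is thus enough to find $h_1<h_2$ with $B(h_2)<B(h_1)$.

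\emph{Bounded kernels.} Assume $K(0)=1$. There are $0<s\leq L$, $h_1<1$ and $0<\epsilon<10^{-4}$ such that $K(L)>0$ and
\[
\epsilon\leq K(s),\quad K(s/h_1)\geq\tfrac12K(s),\quad K(L/h_1)\leq\tfrac14K(L),\quad K(s)K(s+L)\leq\epsilon K(L).
\]
Indeed, if $K$ never vanishes, take a large continuity point $s$, put $\epsilon=K(s)$, and take $h_1$ close to $1$. A suitable $L\geq s$ exists, for otherwise $K(sh_1^{-m})\geq4^{-m}K(s)$ for all $m$, against the tail assumption. If the support of $K$ is $[-\rho,\rho]$, take a continuity point $s\in(\rho/2,\rho)$, then $h_1$ close to $1$, then $L\in(\max\{s,h_1\rho\},\rho)$ and $\epsilon$ small.

Put masses $1,\epsilon,1$ at the points $s,0,-L$, with responses $1,\,0,\,-K(s)/K(L)$. At $h_2=1$, the residual $\eta-\bar g_h$ vanishes at $0$. At each of the other two points its absolute value is at most $\epsilon K(s)+2K(s+L)K(s)/K(L)\leq3\epsilon$. At $h_1$, we have $\bar g_{h_1}(0)\geq(K(s)/4)/(3K(s))=1/12$. Therefore
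\[
B(1)\leq18\epsilon^2<\epsilon/144\leq B(h_1).
\]
The point $s$ has the strictly largest response. With probability tending to one, the weight it gives to the point $0$ is bounded below uniformly in $h\geq h_1$. This proves assertion~2.

\emph{The Gaussian kernel.} Let $Y=Z$ take the values $1,0,-2$ with masses $1,\frac14,32$, and put $x=e^{-1/(2h^2)}$. Then $\bar g_h(0)=(x-64x^4)/(\frac14+x+32x^4)$. At $x=1/8$ this equals $2/7$, so $B\geq1/49$. At $x=1/4$ it vanishes, while the residuals at $1$ and $-2$ are at most $0.063$ and $10^{-4}$ in absolute value, so $B<0.004$. Assertion~2 follows as before.

\emph{The kernel $K_a$.} Take $s=1$, and choose $h_1$, $L$ and the responses as above. Spread each mass uniformly over an interval of length $\delta$, and set $\epsilon=K_a(s)/S$ with $S=(2/\delta)\int_0^{\delta/2}K_a$. Seen from any point, the mean of the kernel over that point's own interval lies in $[S/2,S]$ at $h=1$, and is at most $S$ at $h_1$. Let $\delta\to0$, so that $\epsilon\to0$. At $h=1$ the residual is $o(1)$ on the middle interval and $O(\epsilon)$ on the others. At $h_1$ its absolute value is at least $1/12-o(1)$ on the middle interval. Hence $B(1)=o(\epsilon)$ and $B(h_1)\geq\epsilon/150$ for small $\delta$.
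\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We work with $n\geq2$ points, with $n$ in place of $\ell$ in \eqref{eq:cv} and \eqref{eq:theta}.

\emph{Step 1: $W$ is a running mean.} Let $V_t$ be the matrix \eqref{eq:W} for the kernel $e^{-|z|}$ and the bandwidth $1/t$. Its denominator is
\[
S_n(t)=\sum_{m\notin n\ZZ}e^{-t|m|}=\coth(t/2)-\coth(nt/2).
\]
Since $u^aK_a(um)=\int_u^\infty t^{a-1}e^{-t|m|}dt$, we have
\[
W=\frac1{D(u)}\int_u^\infty t^{a-1}S_n(t)V_t\,dt,\qquad D(u)=\int_u^\infty t^{a-1}S_n(t)\,dt,\qquad\theta=\frac2{bD(u)}.
\]
The substitution $\vartheta=2/(bD(t))$ turns the first identity into $W=\theta\int_\theta^\infty V_{t(\vartheta)}\,\vartheta^{-2}d\vartheta$. Write $V=V_u$, and let a dot denote differentiation in $u$. Then
\begin{equation}
\label{eq:ode}
\theta W'=W-V,\qquad\theta^2W''=-\tau\dot V,\qquad\text{where }\ \tau=\theta\frac{du}{d\theta}=\frac{D(u)}{u^{a-1}S_n(u)}.
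\end{equation}
Put $E=I-W$ and $F=I-V$. As $\varphi=\|Ey\|_n^2$, we obtain
\begin{align}
\theta\Phi'&=2\langle Ey,(V-W)y\rangle_n+\frac Ab\,\theta^{1/b},\label{eq:grad}\\
\theta^2\varphi''&=2\langle y,Qy\rangle_n,\qquad Q=(V-W)^2-\tau E\dot F.\label{eq:hess}
\end{align}

\emph{Step 2: $\tau\leq u/b$ and $u\leq\theta^{1/b}$.} The function $G(x)=x\coth x$ is convex, since its second derivative is $2(x\coth x-1)/\sinh^2x>0$. Hence $tS_n(t)=2[G(t/2)-G(nt/2)/n]$ is nonincreasing, and it is at most its limit $2(1-1/n)$ at $0$. It follows that
\[
D(u)\leq uS_n(u)\int_u^\infty t^{a-2}dt=\frac{u^aS_n(u)}{b}\leq\frac{2u^{-b}}{b},
\]
which gives both inequalities.

\emph{Step 3: $F-\dot F$ is positive semidefinite.} Recall that $\sum_{m\in\ZZ}e^{-u|m|}\cos(m\omega)=\sinh u/(\cosh u-\cos\omega)$. The eigenvalue of $F$ at a frequency $\omega\in(2\pi/n)\ZZ$ is therefore
\[
\frac1{S_n(u)}\sum_{m\in\ZZ}e^{-u|m|}(1-\cos m\omega)=\gamma(u)\,\frac{\sin^2(\omega/2)}{\sinh^2(u/2)+\sin^2(\omega/2)},
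\]
where $1/\gamma(u)=1-\tanh(u/2)\coth(nu/2)$. The last fraction is nonincreasing in $u$, so it is enough to show that $\dot\gamma\leq\gamma$. We use $n\sinh u\geq nu$, then $\sinh x-x\leq\cosh x-1=2\sinh^2(x/2)$, and finally $n\geq2$:
\[
\frac{\dot\gamma}{\gamma^2}=\frac{\sinh(nu)-n\sinh u}{4\cosh^2(u/2)\sinh^2(nu/2)}\leq\frac1{2\cosh^2(u/2)}=1-\tanh(u/2)\coth u\leq\frac1\gamma .
\]

\emph{Step 4: conclusion.} The matrix $W$ is symmetric and stochastic, so $E$ is positive semidefinite. It commutes with $F-\dot F$, so $E(F-\dot F)$ is positive semidefinite too. Thus
\begin{equation}
\label{eq:P}
Q=P-\tau EF,\qquad P=(V-W)^2+\tau E(F-\dot F)\succeq(V-W)^2 .
\end{equation}
The coordinates of $Ey$ and $Fy$ lie in $[-1,1]$. Hence $\langle y,Qy\rangle_n\geq\|(V-W)y\|_n^2-u/b$, which is \eqref{eq:main}. Finally, $\theta^2(\theta^{1/b})''=(a/b^2)\theta^{1/b}\geq(a/b^2)u$. Consequently
\begin{equation}
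\label{eq:strong}
\theta^2\Phi''\geq2\|\theta W'y\|_n^2+\Big(\frac{Aa}{b^2}-\frac2b\Big)u,
\end{equation}
and the right-hand side is nonnegative when $A\geq2b/a$.
\end{proof}

We record some estimates for later use, writing $\theta_n$ when $n$ matters. By Lemma~\ref{lem:weights}(1), $S_n(t)$ lies between $(1-1/n)\,2/(e^t-1)$ and $2/(e^t-1)$ for all $t>0$. Hence, uniformly in $u\leq1$,
\begin{equation}
\label{eq:est}
\theta_n\asymp u^b,\qquad\tau\asymp u,\qquad\theta_{n+1}/\theta_n=1+O(1/n),
\end{equation}
and $\tau/u\to1/b$ as $u\to0$ and $n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Here $n=\ell$ and $1/n\leq u\leq1$. By \eqref{eq:hess}, we must bound $\langle y,Qy\rangle_n$ from below.

\emph{Step 1: the size of $Q$.} A row of $V$ is the periodization of $e^{-u|j|}/S_n(u)$, $j\notin n\ZZ$. Differentiating in $u$ multiplies this term by $\bar m-|j|$, where $\bar m=-\dot S_n/S_n\leq C/u$. The rows of $u\dot V$ and of $u^2\ddot V$ are thus dominated by the periodization of $Cue^{-u|j|/2}$. They have $\ell_1$ norm at most $C$ and, by Lemma~\ref{lem:weights}(2), squared $\ell_2$ norm at most $Cu$. The same holds for the rows of $V$ and $W$. Also $\dot W=(W-V)/\tau$, and $\dot\tau=-1+\tau(b/u+\bar m)$ is bounded. With $\|\cdot\|_{\rm F}$ the Frobenius norm, we obtain
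\begin{equation}
\label{eq:norms}
\|P\|+\|Q\|\leq C,\qquad\|Q\|_{\rm F}^2\leq Cnu,\qquad\|\dot Q\|\leq C/u\leq Cn .
\end{equation}

\emph{Step 2: the diagonal of $Q$.} Since $\dot F=-\dot V$ has zero diagonal,
\[
Q(1,1)=\sum_j(W(1,j)-V(1,j))^2-\tau\sum_jW(1,j)\dot V(1,j).
\]
Let $\bar K=K_a/\int K_a$ and $\Lambda(z)=e^{-|z|}/2$, and let $u\to0$ with $nu\to\infty$. The step functions associated in Lemma~\ref{lem:weights}(2) with $W$ and $V$ converge in $L^2$ to $\bar K$ and $\Lambda$. Since $u\bar m\to1$, the same argument shows that the one associated with $u\dot V$ converges to $(1-|z|)\Lambda$. Therefore
\[
\frac{Q(1,1)}u\to c_0=\int(\bar K-\Lambda)^2-\frac1b\int\bar K\,(1-|z|)\Lambda .
\]
To evaluate $c_0$, set $\bar K^u(z)=u\bar K(uz)$ and $\Lambda^u(z)=u\Lambda(uz)$. With $\vartheta=u^b$, \eqref{eq:Ka} reads $\bar K^u=\vartheta\int_\vartheta^\infty\Lambda^{s^{1/b}}s^{-2}ds$. Differentiating as in \eqref{eq:ode} shows that $2c_0$ is the second derivative of $\vartheta\mapsto\int(\bar K^u)^2$ at $\vartheta=1$. But $\int(\bar K^u)^2=\vartheta^{1/b}\int\bar K^2$, so
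\[
c_0=\frac a{2b^2}\int\bar K^2>0 .
\]
Choose $h_a\geq1$ such that $Q(1,1)\geq c_0u/2$ whenever $u\leq1/h_a$ and $nu\geq h_a$.

\emph{Step 3: concentration.} Let $\beta=c_0\sigma^2/32$ and $\mathcal U=[n^{-1}\log^2n,\,1/h_a]$. Put $\bar\sigma^2=n^{-1}\sum_i\mathrm{Var}(Y_i\mid Z_i)$. By Hoeffding's inequality and Lemma~\ref{lem:bias}(1), for large $n$ and outside an event of exponentially small probability,
\[
\bar\sigma^2\geq\sigma^2/2\qquad\text{and}\qquad\sup_{u\in\mathcal U}\|Ef\|_n\leq\beta/12 .
\]
We condition on points and marks for which this holds. By \eqref{eq:P},
\begin{equation}
\label{eq:three}
\langle y,Qy\rangle_n=\langle\eps,Q\eps\rangle_n+\big(\langle f,Pf\rangle_n+2\langle Pf,\eps\rangle_n\big)-\tau\langle Ef,F(f+2\eps)\rangle_n .
\end{equation}
Since $\tau\leq2u$, $\|F\|\leq2$ and $\|f+2\eps\|_n\leq3$, the last term is at most $\beta u$ in absolute value.

The first term has mean $Q(1,1)\bar\sigma^2\geq8\beta u$. We use the Hanson--Wright inequality \citep{rudelson}: for independent centered variables $\eps_i$ bounded by $1$, and an absolute constant $c>0$,
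\[
\PP\big(|\eps^\top Q\eps-\EE\,\eps^\top Q\eps|>t\big)\leq2\exp\big(-c\min\{t^2/\|Q\|_{\rm F}^2,\ t/\|Q\|\}\big).
\]
With $t=\beta nu$ and \eqref{eq:norms}, the first term is at least $7\beta u$ except with probability $2e^{-c_1nu}$, where $c_1=c_1(a,\sigma)>0$.

For the middle term, $P\succeq0$ gives $\|Pf\|^2\leq\|P\|\,f^\top Pf$. The term vanishes if $Pf=0$. Otherwise, by Hoeffding's inequality, it is below $-\beta u$ with probability at most
\[
\exp\Big(-\frac{(f^\top Pf+\beta nu)^2}{8\|Pf\|^2}\Big)\leq\exp\Big(-\frac{\beta nu}{2\|P\|}\Big).
\]
As $nu\geq\log^2n$, a union bound shows that \eqref{eq:three} is at least $5\beta u$ on a grid of mesh $n^{-3}$ in $\mathcal U$, except with probability $o(1/n)$. The bound on $\dot Q$ in \eqref{eq:norms} extends this to all of $\mathcal U$, with $4\beta u$ in place of $5\beta u$. The theorem follows with $c_a=c_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
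\emph{Step 1: a curve with a barrier.} Let $\hat K(r)=\int K(z)\cos(rz)dz$. For all $\delta>0$, Parseval's formula gives $\int\hat K(r)e^{-\delta r^2}dr\leq2\pi\sup K$. Letting $\delta\to0$ shows that
\begin{equation}
\label{eq:liminf}
\liminf_{r\to\infty}r\hat K(r)\leq0 .
\end{equation}
This is the essential use of boundedness. For a large integer $T$, put
\[
H(r)=T(1-\hat K(r))^2+\frac1{16r}\int K^2 .
\]
By \eqref{eq:liminf} and the Riemann--Lebesgue lemma, there is $r_1>1$ such that $H(r_1)>T$ and $\hat K\leq1/2$ on $[r_1,\infty)$. Since $H(r)\to T$ as $r\to\infty$, there is $r_2>r_1$ with $T/2<H(r_2)<H(r_1)$. Since $0\leq1-\hat K(r)\leq Cr^2$, the point $r_0=T^{-1/5}$ satisfies $H(r_0)<C_1T^{1/5}$, where $C_1$ depends only on $K$.

\emph{Step 2: one sample size.} Fix $T$ and a $1$-periodic Lipschitz function $\eta_0$, and let $\ell\to\infty$. Put $\nu=\lfloor\ell^{2/5}\rfloor$ and $\omega=2\pi\nu/\ell\asymp\ell^{-3/5}$. Let $Z$ be uniform, and let $Y=\eta(Z)\pm1/4$ with an independent fair sign, where
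\[
\eta(z)=\eta_0(z)+\sqrt{2T\omega}\,\sin(2\pi\nu z)+\eta_1(z),\qquad\sup|\eta_1|\leq1/\ell .
\]
The estimates below are uniform in $\eta_1$, in $n\in\{\ell,\ell+1\}$ and in $h\in[\ell^{1/2},\ell^{2/3}]$.

The vector $s_i=\sqrt{2T\omega}\sin(2\pi\nu i/n)$ satisfies $\|s\|_n^2=T\omega$ and is an eigenvector of $W$. Its eigenvalue is $\hat K(\omega h)+O(1/h+\omega)$, by comparison of a Riemann sum with an integral: the function $K(z)\cos(rz)$ has total variation $O(1+r)$. Next, $\EE(Z_{(i)}-i/n)^2\leq C/n$. So $f-s$ is the sum of $(\eta_0(i/n))_i$ and of a vector whose squared norm $\|\cdot\|_n^2$ has mean $O((1+\omega\nu^2)/n)$. By the moment bound in Lemma~\ref{lem:weights}(1), $I-W$ maps the former to a vector with entries $O(h/n)$. Thus
\[
\EE\|(I-W)(f-s)\|_n^2=O\Big(\frac{h^2}{n^2}+\frac{1+\omega\nu^2}n\Big)=o(\omega),
\]
and $\|(I-W)f\|_n^2=T\omega(1-\hat K(\omega h))^2+o(\omega)$ in $L^1$.

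Now let $h=r/\omega$ with $r$ fixed. By Lemma~\ref{lem:weights}(2), $v\sim(\omega/r)\int K^2$. The variable $\|(I-W)\eps\|_n^2$ has mean $(1+v)/16$ and, since $\eps_i^2=1/16$, variance $O(v/n)$. The cross term $\langle(I-W)f,(I-W)\eps\rangle_n$ has mean $0$ and variance $O(\omega/n)$. Both variances are $o(\omega^2)$. Together with \eqref{eq:bv}, this gives
\[
\frac{\varphi-1/16}{\omega}\to H(r)\ \text{ in probability},\qquad\frac{\Risk(g_h)}{\omega}\to H(r).
\]
Put $h_j=r_j/\omega$, and write $\varphi_j$ for the value of $\varphi-1/16$ at $h_j$. For large $\ell$ these bandwidths lie in $[\ell^{1/2},\ell^{2/3}]$, and
\begin{equation}
\label{eq:one}
\begin{gathered}
\PP\big(\varphi_0\leq C_1T^{1/5}\omega\ \text{ and }\ T\omega/2\leq\varphi_2<\varphi_1\big)\geq1-1/T,\\
\Risk(g_{h_0})\leq C_1T^{1/5}\omega,\qquad\inf_{h_1\leq h\leq\ell^{2/3}}\Risk(g_h)\geq T\omega/5 .
\end{gathered}
\end{equation}

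\emph{Step 3: one distribution.} Let $\eta(z)=\frac12+\sum_{T\geq1}\sqrt{2T\omega_T}\sin(2\pi\nu_Tz)$, where $\nu_T$ and $\omega_T$ correspond to sample sizes $1=\ell_0<\ell_1<\ell_2<\cdots$ chosen inductively. At stage $T$, take for $\eta_0$ the sum of the earlier terms. Choose $\ell_T$ so large that \eqref{eq:one} holds and that $\sqrt{2T\omega_T}\leq2^{-T}/(4\ell_{T-1})$. Then $\eta$ is continuous, $Y\in[0,1]$, and the terms after stage $T$ form an admissible $\eta_1$. The penalty $A/h$ is nonincreasing, and $1/h_0=T^{1/5}\omega$. So \eqref{eq:one} implies both assertions as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $\Risk\leq1$, we may assume that $\ell$ is large. Add the test point to the sample. Let $\varphi$, $\Phi$, $\theta$ and $W$ refer to these $n=\ell+1$ points, and let $\hat u$ minimize $\Phi$ over $\mathcal U=\{1/h:h\in\mathcal H\}$. We use the inequality
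\begin{equation}
\label{eq:curv}
\theta^2\Phi''\geq\beta\big(\|\theta W'y\|_n^2+u\big)\qquad\text{on }\mathcal U .
\end{equation}
In setting (P) it always holds with $\beta=2$, by \eqref{eq:strong}. In setting (U) it holds with probability at least $1-1/n$, for some $\beta=\beta(a,\sigma)>0$. To see this, add a small multiple of \eqref{eq:main} to the inequality of Theorem~\ref{thm:random}. We work on the event where \eqref{eq:curv} holds.

\emph{Step 1: the gradient is stable.} Let $G(u)$ be the right-hand side of \eqref{eq:grad}. Let $G^{(i)}(u)$ be the same quantity for the $\ell$ points that remain when the point of rank $i$ is removed. The inner product in \eqref{eq:grad} is the mean over $k$ of $(y_k-(Wy)_k)((Vy)_k-(Wy)_k)$. These terms are bounded and are Lipschitz in the fitted values. Lemma~\ref{lem:weights}(3), applied to $W$ and to $V$, and \eqref{eq:est} therefore give
\begin{equation}
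\label{eq:stab}
|G(u)-G^{(i)}(u)|\leq C/n\qquad\text{for all }i\text{ and all }u\in\mathcal U .
\end{equation}

\emph{Step 2: the stationary points are close together.} Let $\mathcal S_i\subset\mathcal U$ be the closed set of stationary values of $u$ for the sample without the point of rank $i$. Let $u_-$ and $u_+$ be the smallest and largest elements of $\{\hat u\}\cup\bigcup_i\mathcal S_i$, and let $\theta_\pm$ be the corresponding values of $\theta$. We claim that
\begin{equation}
\label{eq:length}
\int_{\theta_-}^{\theta_+}\|W'y\|_n\,d\theta\leq C\ell^{-2/3}.
\end{equation}
We may assume $u_-<u_+$. Then $u_-$ is not the right endpoint of $\mathcal U$, and $u_+$ is not the left one. Stationarity and \eqref{eq:stab} give $G(u_-)\geq-C/n$ and $G(u_+)\leq C/n$. Hence
\begin{equation}
\label{eq:mass}
\int_{\theta_-}^{\theta_+}\Phi''\,d\theta\leq\frac{2C}{n\theta_-}.
\end{equation}
By \eqref{eq:curv}, the left-hand side is at least $\beta u_-(1/\theta_--1/\theta_+)$. As $nu_-\geq\ell^{1/3}$, it follows that $\theta_+\leq2\theta_-$ for large $\ell$. Moreover, \eqref{eq:curv} and the inequality $x^2+u\geq2x\sqrt u$ give $\Phi''\geq2\beta\sqrt{u_-}\,\|W'y\|_n/\theta_+$ on $[\theta_-,\theta_+]$. Inserting this in \eqref{eq:mass} bounds the integral in \eqref{eq:length} by $C/(n\sqrt{u_-})\leq C\ell^{-2/3}$.

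\emph{Step 3: exchangeability.} Residuals lie in $[-1,1]$, so \eqref{eq:length} yields, for every fixed $u\in\mathcal U$,
\[
\frac1n\sum_{i=1}^n\ \sup_{1/h\in\mathcal S_i}\big(y_i-(W_h^{(n)}y)_i\big)^2\leq\varphi(\hat u)+2\int_{\theta_-}^{\theta_+}\|W'y\|_n\,d\theta\leq\Phi(u)+C\ell^{-2/3}.
\]
When \eqref{eq:curv} fails, the left-hand side is still at most $1$. Given the sorted sample, the rank of the test point is uniform. So the expectation of the left-hand side is at least $\EE(Y-g_{\hat h}(Z))^2=\sigma^2+\Risk(g_{\hat h})$. For the same reason, $\EE\,\Phi(u)=\sigma^2+\Risk(g_{1/u})+A\theta^{1/b}$. Therefore
\[
\Risk(g_{\hat h})\leq\Risk(g_{1/u})+A\theta^{1/b}+C\ell^{-2/3}+1/n .
\]
This proves part~2, where $A=0$. Part~1 follows because $\theta^{1/b}\leq Cu$ and $\ell^{-2/3}\leq u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Theorem~\ref{thm:oracle}, \eqref{eq:bv} and Lemma~\ref{lem:weights}(2), for large $\ell$ and every $h\in\mathcal H$,
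\[
\Risk(g_{\hat h})\leq\EE\|(I-W)f\|_n^2+C/h .
\]
For $h=\ell^{1/2}$ the right-hand side tends to $0$, by Lemma~\ref{lem:bias}(1). Under the additional assumptions it is at most $C(h/\ell)^{2/d}+C/h$, by Lemma~\ref{lem:bias}(2). Take $h=\ell^{2/(d+2)}$ and apply \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
With $c_n=n/(n-1)\in(1,2]$, we have
\[
\chi=\frac{\theta^{d/b}}n\int K^2+\frac1{n^2}\sum_{i\neq j}(K_h*K_h-2c_nK_h)(Z_i-Z_j).
\]
From $K_h=\theta\int_0^hbs^{b-1}\phi_s\,ds$ we get $\theta K_h'=K_h-\phi_h$ and $\theta^2K_h''=b^{-1}h\,\partial_h\phi_h$. At a frequency of norm $r$, the Fourier transform of $K$ is $\hat K(r)=r^{-b}\int_0^rbs^{b-1}e^{-s^2/2}ds$. It lies in $(0,1]$, and it is square integrable on $\RR^d$ because $2b>d$. Hence
\begin{equation}
\label{eq:kde}
\theta^2\chi''=\frac{c_2}{nh^d}+\frac1{n^2}\sum_{i\neq j}Q_h(Z_i-Z_j),\qquad c_2=\frac db\Big(\frac db-1\Big)\int K^2>0,
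\end{equation}
where $Q_h=h^{-d}Q(\cdot/h)$ and the function $Q$ has Fourier transform
\[
\hat Q(r)=2\big(\hat K(r)-e^{-r^2/2}\big)^2+\frac2b\big(c_n-\hat K(r)\big)r^2e^{-r^2/2}\ \geq0 .
\]
The function $\hat Q$ is bounded and integrable on $\RR^d$, uniformly in $n$. So $Q$ is continuous and positive definite, with $Q(0)\leq C$.

1. Positive definiteness gives $\sum_{i\neq j}Q_h(Z_i-Z_j)\geq-nh^{-d}Q(0)$. Thus $\theta^2\chi''\geq-C/(nh^d)$. Since $h^{-d}=\theta^{d/b}$ with $d/b>1$, the claim holds for $A$ large enough.

2. By Parseval's formula, with $\mathcal Fp$ the Fourier transform of $p$, the risk equals
\[
\frac{\theta^{d/b}}n\int K^2+(2\pi)^{-d}\int|\mathcal Fp(\xi)|^2\Big[\Big(1-\frac1n\Big)\hat K^2-2\hat K+1\Big](h\|\xi\|)\,d\xi .
\]
Its second derivative, multiplied by $\theta^2$, is $c_2/(nh^d)+(1-1/n)m_h$, where
\[
m_h=\EE\,Q_h(Z_1-Z_2)=(2\pi)^{-d}\int\hat Q(h\|\xi\|)|\mathcal Fp(\xi)|^2d\xi>0 .
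\]

3. We first show that
\begin{equation}
\label{eq:slow}
|r\,\partial_r\hat Q(r)|\leq C\hat Q(r),\qquad\text{uniformly in }n .
\end{equation}
Write $\hat Q=\hat Q_0+\frac2{b(n-1)}r^2e^{-r^2/2}$. The function $\hat Q_0$ does not depend on $n$, is positive for $r>0$, and has order $\min\{r^4,r^{-2b}\}$. Since $r\partial_r\hat K=b(e^{-r^2/2}-\hat K)$, the function $|r\partial_r\hat Q_0|$ has at most the same order. For the remaining term, the absolute value of $r\partial_r$ applied to it is bounded by a multiple of the term itself when $r\leq1$, and by $C\hat Q_0$ when $r\geq1$. This proves \eqref{eq:slow}.

Hoeffding's decomposition writes the last term of \eqref{eq:kde} as $(1-1/n)(m_h+2L_h)+\Delta_h$. Here $L_h=n^{-1}\sum_i[(Q_h*p)(Z_i)-m_h]$, and $\Delta_h$ is the degenerate part. Fix $H>0$ and let $h\in[H/2,H]$. By \eqref{eq:slow}, $c\,m_H\leq m_h\leq Cm_H$. Parseval's formula gives
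\[
\EE L_h^2\leq\frac{\|p\|_\infty}n\|Q_h*p\|_2^2\leq\frac{C\|p\|_\infty m_H}{n},\qquad
\EE\Delta_h^2\leq\frac{2\|p\|_\infty}{n^2}\|Q_h\|_2^2\leq\frac{C\|p\|_\infty}{n^2H^d}.
\]
By \eqref{eq:slow}, the same final bounds hold for $h\partial_hL_h$ and $h\partial_h\Delta_h$. Any $C^1$ function $\zeta$ on $[H/2,H]$ satisfies $\sup\zeta^2\leq C\int(\zeta^2+(h\partial_h\zeta)^2)\,dh/h$. So these bounds also hold for $\EE\sup_hL_h^2$ and $\EE\sup_h\Delta_h^2$, the suprema being over $[H/2,H]$. On this interval,
\[
m_h+2L_h\geq c\,m_H-2\sup_h|L_h|\geq-\frac{\sup_hL_h^2}{c\,m_H}.
\]
By Markov's inequality, both $\sup_hL_h^2/(c\,m_H)$ and $\sup_h|\Delta_h|$ are at most $c_2/(3nH^d)$, except with probability $C\|p\|_\infty H^d$. In that case \eqref{eq:kde} is positive throughout $[H/2,H]$. Summing the exceptional probabilities over $H=2^{-j}h_0$, $j\geq0$, completes the proof.
\end{proof}

\begin{thebibliography}{99}
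\small

\bibitem[Belkin et~al.(2019)]{belkin}
M.~Belkin, A.~Rakhlin and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? In \emph{AISTATS}, 2019. arXiv:1806.09471.

\bibitem[Biau et~al.(2016)]{cobra}
G.~Biau, A.~Fischer, B.~Guedj and J.~D. Malley. COBRA: A combined regression strategy. \emph{J. Multivariate Anal.}, 146, 2016.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.

\bibitem[Bowman(1984)]{bowman}
A.~W. Bowman. An alternative method of cross-validation for the smoothing of density estimates. \emph{Biometrika}, 71, 1984.

\bibitem[Boyd and Vandenberghe(2004)]{boyd}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Stacked regressions. \emph{Machine Learning}, 24, 1996.

\bibitem[Conn and Li(2019)]{conn}
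D.~Conn and G.~Li. An oracle property of the Nadaraya--Watson kernel estimator for high-dimensional nonparametric regression. \emph{Scand. J. Statist.}, 46, 2019. arXiv:1711.09200.

\bibitem[Devroye et~al.(1998)]{devroye}
L.~Devroye, L.~Gy\"orfi and A.~Krzy\.zak. The Hilbert kernel regression estimate. \emph{J. Multivariate Anal.}, 65, 1998.

\bibitem[Hall and Marron(1991)]{hall}
P.~Hall and J.~S. Marron. Local minima in cross-validation functions. \emph{J. Roy. Statist. Soc. B}, 53:245--252, 1991.

\bibitem[H\"ardle and Marron(1985)]{hardle}
W.~H\"ardle and J.~S. Marron. Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.}, 13, 1985.

\bibitem[Has(2023)]{has}
S.~Has. Gradient COBRA: A kernel-based consensual aggregation for regression. arXiv:2310.01173, 2023.

\bibitem[Marron and Wand(1992)]{marron}
J.~S. Marron and M.~P. Wand. Exact mean integrated squared error. \emph{Ann. Statist.}, 20, 1992.

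\bibitem[Mojirsheibani(1999)]{moji}
M.~Mojirsheibani. Combining classifiers via discretization. \emph{J. Amer. Statist. Assoc.}, 94, 1999.

\bibitem[Morton(1966)]{morton}
G.~M. Morton. A computer oriented geodetic data base and a new technique in file sequencing. Technical report, IBM, 1966.

\bibitem[Rudelson and Vershynin(2013)]{rudelson}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem[Rudemo(1982)]{rudemo}
M.~Rudemo. Empirical choice of histograms and kernel density estimators. \emph{Scand. J. Statist.}, 9, 1982.

\bibitem[Shepard(1968)]{shepard}
D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proc. 23rd ACM National Conference}, 1968.

\bibitem[Stephenson et~al.(2021)]{stephenson}
W.~T. Stephenson, Z.~Frangella, M.~Udell and T.~Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. In \emph{NeurIPS}, 2021. arXiv:2107.09194.

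\bibitem[Stone(1982)]{stone82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Stone(1984)]{stone84}
C.~J. Stone. An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.}, 12, 1984.

\bibitem[Stute(1984)]{stute}
W.~Stute. Asymptotic normality of nearest neighbor regression function estimates. \emph{Ann. Statist.}, 12, 1984.

\bibitem[Yang(1981)]{yang}
S.-S. Yang. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. \emph{J. Amer. Statist. Assoc.}, 76, 1981.

\end{thebibliography}

\end{document}
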